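# Dependent Randomized Rounding: Gaussian Error Bounds at All Vertices of a Bipartite Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the edge weights of a bipartite graph can be rounded when degrees and marginals must be preserved and each vertex has further soft constraints on its own edges.

Suppose that each vertex assigns vectors of length at most one to its edges and names a closed symmetric convex set of Gaussian measure at least 1/2. We show that there is a degree-preserving randomized rounding such that, with probability one, the error vector of every vertex lies in an absolute constant multiple of its set. Each error vector is also $O(1)$-subgaussian. A vertex may name any number of sets, each with its own vectors, as long as the squared lengths on each edge have bounded sum. This extends both the symmetric case of Banaszczyk's theorem and the recent Komlós bound to bipartite degree constraints.

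If the sets are explicit polyhedra whose measure is certified by a union bound, we obtain an algorithm and a derandomization. Both use polynomially many steps of exact linear algebra and semidefinite programming.

For example, consider edge sets that are each incident with a single vertex. If every edge lies in at most $t$ of them, then all can be rounded with error $O(\sqrt t)$, which is optimal.

## 1 Introduction

Randomized rounding [23] turns a vector $x\in[0,1]^m$ into a random $y\in\{0,1\}^m$ with $\mathbb E y=x$. When the coordinates are rounded independently, Chernoff bounds control the error $\sum_{i\in S}(y_i-x_i)$ of any set $S$. For $N$ sets, a union bound gives errors $O(\sqrt{|S|\log N})$, and pessimistic estimators [22] achieve the same deterministically.

### 1.1 Dependent Rounding and Discrepancy

In assignment problems the variables are the edges of a bipartite graph, and the total weight at each vertex has to be preserved. Building on pipage rounding [1], Gandhi et al. [16] showed that these hard constraints are compatible with Chernoff bounds for *local* sets, that is, sets of edges sharing a vertex. Doerr [12] gave a bit-wise alternative. Doerr, Künnemann and Wahlström [13] derandomized both methods, added a hybrid, and compared the errors on families of local sets. Their guarantee is again the union bound, taken over all sets in the graph.

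Without hard constraints, much smaller errors are possible. Banaszczyk [3] proved that vectors of length at most one can be signed so that their sum lies in $5K$, for any convex body $K$ of Gaussian measure at least $1/2$. This was made algorithmic in [6, 11]. Recently Guo, Fang and Lu [17, 18] settled the Komlós conjecture: the sum can also be placed in a cube of constant side length. See [15, 19] for further proofs and refinements.

Less is known in the presence of hard constraints. If each variable is in $t$ sets, iterated rounding in the style of Beck and Fiala [9] gives error $O(t)$; see [10] for matroid constraints. Under one matroid constraint, Bansal and Nagarajan [8] obtain $O(\sqrt t\log m)$. Bansal and Garg [7] combine additional linear constraints with Banaszczyk-type bounds in the $\ell_\infty$ and $\ell_2$ norms. Bansal [4] adds Bernstein-type concentration to any iterated rounding procedure with slack. See also [26] for recent work on fairness under hard constraints.

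### 1.2 Our Work

We show that for local soft constraints, bipartite degree constraints cost only a constant factor in both the Komlós bound and Banaszczyk's bound for symmetric sets. Each vertex may choose its own vectors and its own convex set, and one rounding serves all vertices (Theorem 2.1). The constant does not depend on the size of the graph, the degrees or the dimensions.

Two obstacles prevent a direct use of the results above. First, a degree-preserving move runs along a cycle and disturbs every vertex on it. Such moves are not short vectors, and the available moves depend on earlier rounding decisions. Second, the product of $n$ sets of measure $1/2$ has measure $2^{-n}$, so even Gaussian errors at all vertices would not suffice.

Our main new tool addresses the first obstacle. Each soft constraint keeps a positive semidefinite *guard matrix*, which forbids errors in certain directions. As edges become integral, the guard is given up piece by piece. We choose each piece so that its Gram matrix is dominated by a rescaling of its own diagonal. These diagonals telescope. Hence the variance admitted in any direction is bounded, in whatever order the edges become integral (Lemma 3.2).

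For the second obstacle we adapt the spectral potential of Guo, Fang and Lu [18] from single rows to convex sets. The Gram matrix of squared entries, the removal of dominant entries, the diagonal reserve and the curvature estimate are their ideas. A resolvent form of their potential was used by Anand and Chen [2].

Section 5 gives three applications: the optimal bound $O(\sqrt t)$ for local sets, an error at each vertex close to the hereditary discrepancy of its own constraints, and balanced edge colorings.

Our constants and running times are large, and for general convex sets we prove only existence. Unlike [16], we do not obtain exact negative correlation, and our bounds do not improve when the weights are small.

## 2 Bipartite Edge Weight Rounding with Local Constraints

Let $G=(V,E)$ be bipartite, $m=|E|$ and $x\in[0,1]^E$. Write $E_v$ for the set of edges at $v$, and $d_x(v)=\sum_{e\in E_v}x_e$. A *rounding* of $x$ is a vector $y\in\{0,1\}^E$ with $|y_e-x_e|<1$ for all $e$ and $|d_y(v)-d_x(v)|<1$ for all $v$. A *randomized rounding* is a random rounding with $\mathbb Ey=x$. We write $\|\cdot\|$ for the Euclidean and the spectral norm.

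A *local system* is a finite family of matrices $A_j\in\mathbb R^{n_j\times E}$, with columns $a_{j,e}$, such that

- for each $j$ there is a vertex $v$ with $a_{j,e}=0$ for all $e\notin E_v$, and
- $\sum_j\|a_{j,e}\|^2\le1$ for each $e\in E$.

Locality cannot be dropped. On an even cycle with all weights $1/2$, the set of alternate edges has error $m/4$ in every rounding.

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Let $(A_j)$ be a local system, and let $K_j\subseteq\mathbb R^{n_j}$ be closed convex sets with $K_j=-K_j$ and standard Gaussian measure at least $1/2$. Then every $x\in[0,1]^E$ has a randomized rounding $y$ such that, with probability one,*
$$A_j(y-x)\in CK_j\quad\text{for all } j.$$
*Moreover,*
$$\mathbb E\exp\langle\theta,A_j(y-x)\rangle\le\exp(C\|\theta\|^2)\quad\text{for all $j$ and all }\theta\in\mathbb R^{n_j}.\tag{1}$$

One matrix per vertex, with columns of length at most one, forms a local system after division by $\sqrt2$. This gives Banaszczyk's bound at all vertices at once. Taking all $n_j=1$ and $K_j=[-1,1]$ gives the Komlós bound.

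We derive Theorem 2.1 from an algorithmic statement. In it, an *operation* is an arithmetic operation, a comparison, an evaluation of $\exp$ or $\ln$, a biased coin flip, an eigendecomposition, or the solution of a semidefinite program of polynomial size. All operations are exact; we do not analyze bit complexity.

**THEOREM 2.2.** *Let $(A_j)$ be a local system, and let $\Theta_j\subset\mathbb R^{n_j}$ be finite sets with $\sum_{\theta\in\Theta_j}e^{-\|\theta\|^2}\le1/8$ for each $j$. With polynomially many operations one can generate a randomized rounding $y$ of $x$ that satisfies (1) and, with probability one,*
$$\langle\theta,A_j(y-x)\rangle\le C\|\theta\|^2\quad\text{for all $j$ and all }\theta\in\Theta_j.\tag{2}$$
*Given $f\in\mathbb R^E$, one can also compute deterministically, with polynomially many operations, a rounding that satisfies (2) and $\langle f,y\rangle\le\langle f,x\rangle$. Here $C\ge1$ is an absolute constant.*

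### 2.1 From Convex Sets to Linear Inequalities

As in [11], the link is Talagrand's majorizing measure theorem [24]. We use its convex hull form. Let $\xi$ be a standard Gaussian vector and let $S\subset\mathbb R^n$ be a bounded set containing $0$. Then there are vectors $t_1,t_2,\dots$ with
$$\|t_i\|\le \frac{C_1\,\mathbb E\sup_{s\in S}\langle s,\xi\rangle}{\sqrt{\ln(i+1)}}$$
such that $S$ lies in the closed convex hull of $0,t_1,t_2,\dots$. The constant $C_1$ is absolute.

*Proof of Theorem 2.1 from Theorem 2.2.* Fix $j$. Every symmetric slab containing $K_j$ has measure at least $1/2$, so $K_j$ contains the ball of radius $2/3$. Hence its polar $S$ is bounded, and its gauge $\|z\|_{K_j}=\sup_{s\in S}\langle s,z\rangle$ is $\frac32$-Lipschitz. Since $\Pr(\|\xi\|_{K_j}\le1)\ge1/2$, Gaussian concentration gives $\mathbb E\|\xi\|_{K_j}=O(1)$.

Take the vectors $t_i$ for $S$. For $t_i\ne0$ put $\theta_i=2\sqrt{\ln(i+1)}\,t_i/\|t_i\|$. Then $\sum_ie^{-\|\theta_i\|^2}\le\sum_{i\ge1}(i+1)^{-4}<1/8$. Let $\Theta_j$ consist of the finitely many $\theta_i$ of length less than $m$, and apply Theorem 2.2.

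The vector $z=A_j(y-x)$ has length at most $m$, so (2) holds for the omitted $\theta_i$ as well. Thus $\langle t_i,z\rangle\le C\|\theta_i\|\|t_i\|=O(1)$ for all $i$, and therefore $\|z\|_{K_j}=O(1)$. ∎

### 2.2 Degree-Preserving Directions

We use the preprocessing of [13]. It adds two vertices, and suitably weighted edges incident with them, so that all $d_x(v)$ become integers. The new edges get zero columns and zero cost, and $m$ now counts them too. It suffices to preserve the new degrees exactly.

The algorithm moves a point $p\in[0,1]^E$. It starts at $x$, keeps $d_p=d_x$, and never changes an integral coordinate. Let $E'$ be the set of edges with $0<p_e<1$. No vertex has degree one in $(V,E')$. Let $T\subseteq E'$ consist of the edges with an end of degree at least three in $(V,E')$. Both $E'$ and $T$ only shrink.

**LEMMA 2.3.** *There is a subspace $Z\subseteq\mathbb R^{E}$ of dimension at least $|T|/6$ such that every $h\in Z$ is supported on $E'$, satisfies $d_h=0$, and is determined by its restriction $h_T$.*

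*Proof.* Set $h=0$ on the components of $(V,E')$ that are cycles. The remaining edges split into $\pi$ paths, possibly closed, whose inner vertices have degree two and whose ends have degree at least three. There are at most $2\pi/3$ such ends.

Along each path, $h$ alternates in sign and so has one free parameter. Each end imposes one equation. Hence $\dim Z\ge\pi/3$. Each path contains one or two edges of $T$, which gives the remaining claims. ∎

### 2.3 Matrices Dominated by Their Diagonal

Throughout, let $\kappa=100$ and $\varepsilon=1/(16\kappa)$. The next lemma is a weighted form of the universal vector colorings of Bansal and Garg [7].

**LEMMA 2.4.** *Let $F$ be a finite set, let $b\in\mathbb R^F$ be positive, and let $r=\sum_eb_e$.*

*(a) For every $P\succeq0$ there is a subspace of $\mathbb R^F$ of codimension at most $r/\kappa$ on which $h^\top Ph\le\kappa\sum_eP_{ee}h_e^2/b_e$.*

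*(b) Every subspace $H$ with $\dim H>r/\kappa$ contains the range of a nonzero $U\succeq0$ with $U\preceq\kappa\operatorname{diag}(U_{ee}/b_e)$.*

*Proof.* (a) Ignore the coordinates with $P_{ee}=0$, whose rows and columns in $P$ vanish. Let $D=\operatorname{diag}(P_{ee}/b_e)$. The matrix $D^{-1/2}PD^{-1/2}$ has trace at most $r$, so at most $r/\kappa$ of its eigenvalues exceed $\kappa$. Require $D^{1/2}h$ to be orthogonal to the corresponding eigenvectors.

(b) Consider the bilinear function $\langle P,\,U-\kappa\operatorname{diag}(U_{ee}/b_e)\rangle$. Here $P$ and $U$ are positive semidefinite of trace one, and $U$ has range in $H$. By (a), for each $P$ some choice $U=hh^\top$ makes the function nonpositive. By the minimax theorem, a single $U$ does so for all $P$. ∎

The matrix in (b) is found by one semidefinite program.

## 3 The Rounding Algorithm

The algorithm alternates between *updates* of the data described below, during which $p$ is fixed, and small *steps* $p\to p+\lambda h$.

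### 3.1 Retained Edges

For each $j$ we keep a set $T_j\subseteq T$ of *retained* edges, initially those $e\in T$ with $a_{j,e}\ne0$. Let $B_j$ be $A_j$ with the columns outside $T_j$ set to zero. Let $b_j\in\mathbb R^E$ list the squared column lengths of $B_j$, and call $r_j=\sum_eb_{j,e}$ the *mass* of $j$. Then $\sum_jr_j\le|T|$.

An update first deletes from $T_j$ the edges that have left $T$. Then, as long as some $e\in T_j$ is *dominant*, meaning $b_{j,e}>r_j/\kappa$, it deletes this edge and recomputes $r_j$. Afterwards $T_j$ is empty or has at least $\kappa$ elements.

Once all $T_j$ are empty, we finish by applying the randomized pipage rounding of [16] to $p$. Call the result $y$. Let $z_j$ be the sum of the vectors $\lambda B_jh$ over all steps.

**LEMMA 3.1.** *The vector $w_j=A_j(y-x)-z_j$ has length at most $2\kappa+2$.*

*Proof.* An edge $e$ contributes to $w_j$ only if it is fractional at some time when it is not retained. Its contribution has length at most $\|a_{j,e}\|\le1$.

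Let $v$ be the vertex of $A_j$. When an edge of $E_v$ first lies in $E'\setminus T$, only two edges at $v$ are still fractional. So at most two edges contribute for this reason.

The other contributing edges were dominant, and we argue as in [18]. Suppose an edge of squared length $b$ is deleted at mass $r$. Then $r<\kappa b\le\kappa$, and
$$\sqrt r-\sqrt{r-b}\ \ge\ \frac b{2\sqrt r}\ \ge\ \frac{\sqrt b}{2\sqrt\kappa}.$$
The left sides sum to at most $\sqrt\kappa$, so the lengths $\sqrt b$ sum to at most $2\kappa$. ∎

### 3.2 Guards

In this and the next subsection we fix $j$ and drop it from the notation, except in $T_j$. The *guard* is an $n_j\times n_j$ matrix $Y\succeq0$, initially the identity. Every step will satisfy
$$YBh=0.\tag{3}$$
To keep this requirement cheap, each update continues with *releases* until $\operatorname{rank}(YB)\le r/\kappa$.

A release works as follows. Let $J=Y^{1/2}B$. Its row space has dimension $\operatorname{rank}(YB)>r/\kappa$. By Lemma 2.4(b), applied on $T_j$, this row space contains the range of a nonzero $U\succeq0$ with $U\preceq\kappa\operatorname{diag}(U_{ee}/b_e)$. Write $U=J^\top SJ$, where $S\succeq0$ has range in the column space of $J$. Rescale $U$ and $S$ so that $\|S\|=1$. Put
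$$X=Y^{1/2}SY^{1/2}$$
and replace $Y$ by $Y-X$.

The new guard is positive semidefinite, and $B^\top XB=U$. Moreover, $B^\top(Y-X)B=J^\top(I-S)J$ has smaller rank than $J$, because $I-S$ vanishes on a nonzero vector in the column space of $J$. So each release lowers $\operatorname{rank}(YB)$. Deleting edges does not raise this rank, and hence there are at most $m$ releases for each $j$.

Let $X_1,X_2,\dots$ be the released matrices. Their sum is $I-Y\preceq I$. Fix any $\theta\in\mathbb R^{n_j}$. If $e$ is retained at release $s$, define
$$\delta_{s,e}=\frac{a_e^\top X_sa_e}{\|a_e\|^2},\qquad c_{s,e}=\theta^\top X_sa_e,\qquad W_{s,e}=\frac{c_{s,e}^2}{\delta_{s,e}}.$$
If $\delta_{s,e}=0$, then $c_{s,e}=0$, and we put $W_{s,e}=0$. If $e$ is not retained, all three numbers are zero. Let $c_e=\sum_sc_{s,e}$ and $W_e=\sum_sW_{s,e}$, summed over the releases made so far. By (3), every step satisfies
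$$\langle\theta,Bh\rangle=\theta^\top(I-Y)Bh=\sum_{e\in T_j}c_eh_e.\tag{4}$$

The coefficients $c_e$ change over time. The next lemma bounds their total variations, whatever course the algorithm takes.

**LEMMA 3.2.** *At all times,*
$$\Big(\sum_s|c_{s,e}|\Big)^2\le W_e\le\|a_e\|^2\|\theta\|^2\quad\text{for all }e,\qquad\text{and}\qquad\sum_eW_e\le\kappa\|\theta\|^2.$$

*Proof.* The first inequality follows from Cauchy–Schwarz and $\sum_s\delta_{s,e}\le1$. For the second, $c_{s,e}^2\le(\theta^\top X_s\theta)(a_e^\top X_sa_e)$ gives $W_{s,e}\le\|a_e\|^2\,\theta^\top X_s\theta$, and we sum over $s$.

For the third, fix a release $s$ with its matrices $B$ and $U$. Let $\phi_e=c_{s,e}/\delta_{s,e}$, or zero if $\delta_{s,e}=0$. Let $\sigma=\sum_eW_{s,e}$. Then $\sigma=\theta^\top X_sB\phi$. By the choice of $U$,
$$\phi^\top U\phi\le\kappa\sum_e\delta_{s,e}\phi_e^2=\kappa\sigma.$$
Cauchy–Schwarz now gives
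$$\sigma^2\le(\theta^\top X_s\theta)(\phi^\top U\phi)\le\kappa\sigma\,\theta^\top X_s\theta.$$
So $\sigma\le\kappa\,\theta^\top X_s\theta$. Summing over $s$ completes the proof. ∎

### 3.3 Pessimistic Estimators

As is common in discrepancy walks [5, 18], we add to the error a concave term that pays for its variance. Let $\psi(t)=t(1-t)$. For each $\theta$ we define a quantity $\Gamma_\theta$. It starts at zero and is unchanged by updates. In a step from $p$ to $p+\Delta$ it changes by
$$\varepsilon\sum_{e\in T_j:\,W_e\le1}\Big(c_e\Delta_e+W_e\big(\psi(p_e+\Delta_e)-\psi(p_e)\big)\Big)=\langle\nabla,\Delta\rangle-Q(\Delta).$$
Here $\nabla_e=\varepsilon(c_e+W_e(1-2p_e))$ for the edges in the sum, and $\nabla_e=0$ otherwise. Similarly, $Q(\Delta)=\varepsilon\sum W_e\Delta_e^2$, summed over the same edges.

For these edges $|c_e|\le\sqrt{W_e}\le1$, so $|\nabla_e|\le2\varepsilon\sqrt{W_e}$. Hence
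$$|\nabla_e|\le1,\qquad 4\kappa\sum_e\nabla_e^2\Delta_e^2\le Q(\Delta)\le\varepsilon\|\Delta_T\|^2.\tag{5}$$

**LEMMA 3.3.** *Consider consecutive steps, the first of which is made at mass $r$. Let $\Delta z$ and $\Delta\Gamma_\theta$ be the total changes of $z$ and $\Gamma_\theta$ in these steps. Then*
$$\langle\theta,\Delta z\rangle\le\Delta\Gamma_\theta/\varepsilon+2\min\{\kappa,r\}\|\theta\|^2.$$

*Proof.* Let $e$ be retained at the first step, and let $\overline W_e$ be the value of $W_e$ at the last step. Since $W_e$ never decreases, the steps during which $e$ is retained form an interval with $W_e\le1$ followed by an interval with $W_e>1$. Either may be empty. We use (4) to bound the contribution of $e$ to $\langle\theta,\Delta z\rangle-\Delta\Gamma_\theta/\varepsilon$.

In a step of the first interval, $e$ contributes $-W_e$ times the change of $\psi(p_e)$. Expand $W_e=\sum_sW_{s,e}$. For each $s$ the changes telescope to a difference of two values in $[0,1/4]$. So the total is at most $\overline W_e/4$.

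In a step of the second interval, $e$ contributes $c_e\Delta_e$. Expanding $c_e$ in the same way bounds the total by $\sum_s|c_{s,e}|\le\overline W_e^{1/2}$. If this interval is nonempty, then $\overline W_e>1$, and the bound is at most $\overline W_e$.

By Lemma 3.2, the numbers $\overline W_e$ of the edges considered sum to at most $\min\{\kappa,r\}\|\theta\|^2$. ∎

### 3.4 The Potential

A *test* is a pair $\tau=(j,\theta)$ with $\theta\in\Theta_j$. For a test put
$$q=e^{\|\theta\|^2}\ge8,\qquad R_k=\kappa q^{1-2k}\quad(k\ge0).$$
The test is in *stage* $-1$ while $r_j>R_0$, and in stage $k\ge0$ while $R_{k+1}<r_j\le R_k$. It is discarded when $r_j=0$. All tests start in stage $-1$, and each update ends by adjusting the stages.

A test in stage $k\ge0$ is called *active*. For such a test, let $g_\tau$ be the change of $\Gamma_{2^k\theta}$ since the stage began, and let $\nabla_\tau$ be the vector $\nabla$ of this estimator. Put
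$$\omega_\tau=\frac{2^{-k}e^{g_\tau}}{qR_k}.$$
Writing $b_\tau=b_j$ and $r_\tau=r_j$, define the $E\times E$ matrices
$$D=\sum_{\tau}\frac{2^{-k}}q\operatorname{diag}(b_\tau),\qquad N=\sum_{\tau\text{ active}}\omega_\tau b_\tau b_\tau^\top,\qquad M=D+N.$$
All three are positive semidefinite and entrywise nonnegative. The assumptions on $\Theta_j$ and $A_j$ give $D\preceq I/4$. We will maintain $M\prec I$ by means of the potential
$$\Phi=\mathbf 1^\top(I-M)^{-1}\mathbf 1=\sum_{i\ge0}\mathbf 1^\top M^i\mathbf 1.$$
Before the first update $M=D$, so $\Phi\le4m/3$.

**LEMMA 3.4.** *An update preserves $M\prec I$ and does not increase $\Phi$.*

*Proof.* Deleting edges decreases the nonnegative matrix $M$ entrywise. This increases neither its spectral radius nor the series for $\Phi$. Releases do not change $M$.

Suppose a test passes from stage $k$ to stage $k'>k$. Then $g_\tau$ is reset to zero, and $b_\tau b_\tau^\top\preceq r_\tau\operatorname{diag}(b_\tau)\preceq R_{k'}\operatorname{diag}(b_\tau)$. So its new contribution to $M$ is at most $2\cdot2^{-k'}q^{-1}\operatorname{diag}(b_\tau)$ in the semidefinite order. This is at most its old contribution to $D$. Thus $M$, and with it $(I-M)^{-1}$, does not increase in the semidefinite order. ∎

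### 3.5 One Step

Call an active test *critical* if $\omega_\tau r_\tau^2\ge\kappa$. Primes denote derivatives in $\lambda$ along $p+\lambda h$, with the retained sets, guards and stages held fixed.

**LEMMA 3.5.** *Suppose that after an update $M\prec I$ and some $T_j$ is nonempty. Then there is a subspace $H\subseteq Z$ of dimension greater than $|T|/\kappa$ such that every $h\in H$ satisfies*

1. *$Y_jB_jh=0$ for all $j$;*
2. *$\langle\theta,B_jh\rangle=0$ for all tests $(j,\theta)$ in stage $-1$;*
3. *$\langle\nabla_\tau,h\rangle=0$ for all critical tests $\tau$;*
4. *$\langle p,h\rangle=0$;*
5. *$\Phi'=0$ and $\Phi''\le0$ at $\lambda=0$.*

*Proof.* Let $\nu=|T|/\kappa$. Since some $T_j$ is nonempty, $\nu\ge1$. We count linear equations.

Item 1 needs at most $\sum_jr_j/\kappa\le\nu$ equations.

A test $(j,\theta)$ in stage $-1$ has $1/q>\kappa/r_j$. For each $j$ the numbers $1/q$ sum to less than one, so there are at most $r_j/\kappa$ such tests. Thus item 2 needs at most $\nu$ equations.

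Since $N\preceq I$,
$$\sum_{\tau\text{ active}}\omega_\tau r_\tau^2=\mathbf 1_T^\top N\mathbf 1_T\le|T|.\tag{6}$$
So item 3 needs at most $\nu$ equations. Item 4 and $\Phi'=0$ are $2\le2\nu$ further equations.

It remains to achieve $\Phi''\le0$. No retained edge is dominant, so $\|b_\tau\|^2\le r_\tau^2/\kappa$. By (6), $\operatorname{tr}N\le\nu$. Together with $D\preceq I/4$, this shows that at most $4\nu$ eigenvalues of $M$ exceed $1/2$.

Let $u=(I-M)^{-1}\mathbf 1$. The vector
$$M'u=\sum_{\tau\text{ active}}\omega_\tau g_\tau'\langle b_\tau,u\rangle b_\tau$$
depends linearly on $h$. We require it to be orthogonal to the eigenvectors of these large eigenvalues, at a cost of at most $4\nu$ equations. Then
$$\Phi''=u^\top M''u+2(M'u)^\top(I-M)^{-1}M'u\le u^\top M''u+4\|M'u\|^2.$$

Put $\rho_\tau=\omega_\tau\langle b_\tau,u\rangle^2$. Then $u^\top M''u=\sum_\tau\rho_\tau(g_\tau''+g_\tau'^2)$. The matrix with columns $\sqrt{\omega_\tau}\,b_\tau$ has norm $\|N\|^{1/2}\le1$, so $\|M'u\|^2\le\sum_\tau\rho_\tau g_\tau'^2$.

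We have $g_\tau'=\langle\nabla_\tau,h\rangle$, and (5) gives $g_\tau''\le-8\kappa\sum_e\nabla_{\tau,e}^2h_e^2$. With $P=\sum_\tau\rho_\tau\nabla_\tau\nabla_\tau^\top$ we obtain
$$\Phi''\le\sum_\tau\rho_\tau(5g_\tau'^2+g_\tau'')\le5h^\top Ph-8\kappa\sum_eP_{ee}h_e^2.$$
By Lemma 2.4(a), applied on $T$ with $b\equiv1$, at most $\nu$ more equations make this nonpositive.

We have used at most $10\nu$ equations in all. By Lemma 2.3, $\dim H\ge|T|/6-|T|/10>|T|/\kappa$. ∎

We can now define the step. Identify $H$ with its restriction to $T$ and apply Lemma 2.4(b) with $b\equiv1$. An eigendecomposition of the resulting matrix gives numbers $\mu_i>0$ and vectors $h^i\in H$ with $\|h^i_T\|=1$ such that
$$U=\sum_i\mu_ih^i_T(h^i_T)^\top\preceq\kappa\operatorname{diag}(U_{ee}).$$

Let $\eta=c_0m^{-7}$ for a small absolute constant $c_0>0$. Let $\alpha_i,\beta_i\in(0,\eta]$ be maximal such that $p+\alpha_ih^i$ and $p-\beta_ih^i$ lie in $[0,1]^E$. Choose $i$ with probability proportional to $\mu_i/(\alpha_i\beta_i)$. Then move by $\Delta=\alpha_ih^i$ with probability $\beta_i/(\alpha_i+\beta_i)$, and by $\Delta=-\beta_ih^i$ otherwise.

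Conditioned on the past, $\mathbb E\Delta=0$, and $\mathbb E\Delta_T\Delta_T^\top$ is a multiple of $U$. Hence
$$\mathbb E\langle a,\Delta\rangle^2\le\kappa\sum_ea_e^2\,\mathbb E\Delta_e^2\quad\text{for all $a$ supported on }T.\tag{7}$$

## 4 Analysis

This section proves Theorem 2.2.

### 4.1 Running Time

**LEMMA 4.1.** *If $c_0$ is small enough, then $M\prec I$ and $\Phi\le2m$ at all times. The algorithm makes $O(m^{15})$ steps.*

*Proof.* Since $\langle p,h\rangle=0$, a step $p\to p+\lambda h$ raises $\|p\|^2$ by at least $\lambda^2$. So $\sum\lambda^2\le m$ over all steps. Each step has $|\lambda|=\eta$ or makes an edge integral. Hence there are at most $m+m/\eta^2$ steps.

We show by induction that $M\prec I$ and $\Phi\le\frac43m+\frac12\sum\lambda^2$, where the sum is over the steps made so far. This bound is less than $2m$. By Lemma 3.4 it suffices to consider a step.

By the Perron–Frobenius theorem, $M$ has a nonnegative unit eigenvector for the eigenvalue $\|M\|$. Its entries sum to at least one. Thus $\Phi\ge1/(1-\|M\|)$, and so $\|M\|\le1-1/(2m)$ before the step.

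The bounds (5) hold along the whole step. They give $|g_\tau'|\le\sqrt m$ and $|g_\tau''|\le1$, and $g_\tau'''=0$. So each entry of $M$ grows by a factor of at most $e^{\eta\sqrt m}$. For small $c_0$, we therefore have $\|M\|\le1-1/(4m)$ during the step. Also, for $i\le3$ the $i$-th derivative of $M$ is bounded entrywise in absolute value by $4m^{i/2}M$. Hence it has norm at most $4m^{i/2}$.

The third derivative of $(I-M)^{-1}$ is a sum of a constant number of products. Each product has at most four factors $(I-M)^{-1}$, and derivatives of $M$ of total order three. Therefore
$$|\Phi'''|=O(m\cdot m^4\cdot m^{3/2})=O(m^7).$$
By item 5 of Lemma 3.5 and Taylor's theorem, the step raises $\Phi$ by at most $O(m^7)|\lambda|^3\le\lambda^2/2$. ∎

In particular, Lemma 3.5 applies before every step. Each update and each step takes polynomially many operations. The point $p$ performs a martingale of bounded length that preserves all degrees, and the final pipage rounding preserves degrees and expectations. So $y$ is a randomized rounding of $x$.

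### 4.2 Rounding Errors

*Proof of (2).* Fix a test $\tau=(j,\theta)$, and note that $\|\theta\|\ge1$. In stage $-1$ the value $\langle\theta,z_j\rangle$ does not change.

Consider a step in stage $k\ge0$. If $\tau$ is critical, then $\langle\nabla_\tau,\Delta\rangle=0$, so $g_\tau$ does not increase. If $\tau$ is not critical, then before the step
$$e^{g_\tau}<\frac{\kappa\,2^kqR_k}{R_{k+1}^2}=2^kq^{2k+4},$$
and the step adds at most $\eta\sqrt m\le1$ to $g_\tau$. Since $g_\tau$ starts at zero, it follows that $g_\tau\le(3k+5)\|\theta\|^2$ throughout the stage.

Apply Lemma 3.3 to the vector $2^k\theta$ and the steps of stage $k$. Since $q\ge8$, we have $4^k\min\{\kappa,R_k\}\le\kappa$. So the stage contributes at most
$$2^{-k}\Big(\frac{3k+5}\varepsilon+2\kappa\Big)\|\theta\|^2$$
to $\langle\theta,z_j\rangle$. The sum over $k\ge0$ is $(16/\varepsilon+4\kappa)\|\theta\|^2$. By Lemma 3.1, $\langle\theta,w_j\rangle\le(2\kappa+2)\|\theta\|^2$. Adding the two bounds gives (2). ∎

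*Proof of (1).* Fix $j$ and an arbitrary $\theta\in\mathbb R^{n_j}$. In one step $\Gamma_\theta$ changes by $L-Q$, where $L=\langle\nabla,\Delta\rangle$ and $Q=Q(\Delta)$. By (5) and the choice of $\eta$, we have $|L|\le1/2$ and $0\le Q\le1/4$. Therefore
$$e^{L-Q}\le1+(L-Q)+(L-Q)^2\le1+L+2L^2-Q/2.$$
Conditioned on the past, $\mathbb EL=0$, and (5) and (7) give $\mathbb EL^2\le\mathbb EQ/4$. So $e^{\Gamma_\theta}$ is a supermartingale.

Lemma 3.3, applied to all steps, now gives $\mathbb E\exp(\varepsilon\langle\theta,z_j\rangle)\le\exp(2\varepsilon\kappa\|\theta\|^2)$. Replacing $\theta$ by $\theta/\varepsilon$ yields
$$\mathbb E\exp\langle\theta,z_j\rangle\le\exp(2\kappa\|\theta\|^2/\varepsilon).$$

Both $z_j$ and $A_j(y-x)$ have mean zero, and hence so does $w_j$. Lemma 3.1 and Hoeffding's lemma give
$$\mathbb E\exp\langle\theta,w_j\rangle\le\exp\big((2\kappa+2)^2\|\theta\|^2/2\big).$$
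Applying both bounds to $2\theta$ and using Cauchy–Schwarz proves (1). ∎

### 4.3 Derandomization

Lemma 4.1 and the proof of (2) use no randomness. They hold for any choice of $h\in H$ with $\|h_T\|=1$, followed by the largest feasible $\lambda\le\eta$. So we take any such $h$ and choose its sign so that $\langle f,h\rangle\le0$. In the final pipage rounding, we likewise shift each cycle in a direction that does not increase $\langle f,p\rangle$. This completes the proof of Theorem 2.2. ∎

## 5 Applications

### 5.1 Local Set Systems

We begin with the soft constraints studied in [13].

**THEOREM 5.1.** *Let $S_1,S_2,\dots$ be edge sets, each contained in some $E_v$, such that every edge lies in at most $t$ of them. Then every $x$ has a randomized rounding that always satisfies*
$$\Big|\sum_{e\in S_j}(y_e-x_e)\Big|=O(\sqrt t)\quad\text{for all }j.$$
*A rounding with these errors can be computed deterministically with polynomially many operations. The order $\sqrt t$ is optimal.*

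*Proof.* Apply Theorem 2.2 to the one-row matrices $A_j=\mathbf 1_{S_j}^\top/\sqrt t$, with $\Theta_j=\{-2,2\}$.

For the lower bound, let $t$ be a power of two and take a star with $t$ edges of weight $1/2$. The $t$ sets defined by a Hadamard matrix have discrepancy $\Omega(\sqrt t)$, see [20]. ∎

### 5.2 Errors Close to the Local Optimum

Now let each vertex $v$ have an arbitrary real constraint matrix $F_v$ with $\ell_v\ge2$ rows and with columns indexed by $E_v$. Its hereditary discrepancy $\operatorname{herdisc}(F_v)$ is the maximum, over all column submatrices $F$, of $\min_\chi\|F\chi\|_\infty$, where $\chi$ ranges over sign vectors. For suitable weights in $\{0,1/2\}$, every rounding has error at least $\operatorname{herdisc}(F_v)/2$ at $v$, even if the rest of the graph is ignored.

Let $\gamma_2(F_v)$ be the minimum, over factorizations $F_v=RA$, of the largest row length of $R$ times the largest column length of $A$. An optimal factorization is given by a semidefinite program. Matoušek, Nikolov and Talwar [21] proved that $\gamma_2(F_v)=O(\log\ell_v)\operatorname{herdisc}(F_v)$.

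**THEOREM 5.2.** *With polynomially many operations one can generate a randomized rounding $y$ of $x$ such that always, for every vertex $v$,*
$$\|F_v(y-x)_{E_v}\|_\infty=O\big(\gamma_2(F_v)\sqrt{\log\ell_v}\big)=O\big(\operatorname{herdisc}(F_v)\log^{3/2}\ell_v\big).$$

*Proof.* Write $F_v=R_vA_v$, where the columns of $A_v$ have length at most $1/\sqrt2$ and the rows of $R_v$ have length at most $\sqrt2\,\gamma_2(F_v)$. The matrices $A_v$, padded with zero columns, form a local system.

Let $\Theta_v$ consist of the vectors $\pm\sqrt{\ln(16\ell_v)}\,a/\|a\|$ for the nonzero rows $a$ of $R_v$. Theorem 2.2 applies, and (2) gives $|\langle a,A_v(y-x)\rangle|\le C\|a\|\sqrt{\ln(16\ell_v)}$ for every row $a$. ∎

### 5.3 Balanced Edge Colorings

By a theorem of de Werra [25], the edges of a bipartite graph can be split into any number of classes whose degrees at each vertex differ by at most one. The recursive method of Doerr and Srivastav [14] lets us balance vector loads at the same time.

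**THEOREM 5.3.** *Let $A_j$, $K_j$ and $C$ be as in Theorem 2.1, and let $k\ge1$. Then $E$ has a partition into classes $E^1,\dots,E^k$ such that for all $i$, $v$ and $j$,*
$$|E^i\cap E_v|\in\big\{\lfloor|E_v|/k\rfloor,\lceil|E_v|/k\rceil\big\}\qquad\text{and}\qquad A_j\mathbf 1_{E^i}-\tfrac1kA_j\mathbf 1_E\in3CK_j.$$

*Proof.* For $k\ge2$ let $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Round the constant weights $k_1/k$ by Theorem 2.1. Recursively split the edges rounded up into $k_1$ classes, and the others into $k_2$ classes.

Suppose a degree lies between $ka$ and $k(a+1)$ for an integer $a$. Then the degree in part $i$ lies between $k_ia$ and $k_i(a+1)$. This proves the first claim by induction.

Passing to part $i$ changes the average load per class by a vector in $(C/k_i)K_j$. Read from a leaf of the recursion upwards, the numbers of classes are at least $1,2,3,5,9,\dots$. Their reciprocals sum to less than three, which proves the second claim. ∎
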